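\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\werm}{\hat{w}}
\newcommand{\Ocal}{\mathcal{O}}

\title{An Elementary Convergence Proof for DANE\\ using Pairwise Comparison of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shamir, Srebro and Zhang that, on
stochastic quadratic problems, the distributed Newton-type method DANE
converges faster as the local sample grows. The proof consists of one
algebraic identity and one counting argument, and uses no matrix
concentration theorem. It covers the original algorithm with its original
parameters, and a smaller regularizer removes the number of machines from the
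bound.
\end{abstract}

\section{Introduction}

Suppose that $nm$ i.i.d.\ examples are stored on $m$ machines, with machine
$i$ holding $z_i^1,\ldots,z_i^n$. Given a loss $f(w,z)$, where
$w\in\mathbb{R}^d$, the machines wish to find the minimizer $\werm$ of
\[
\phi(w)=\frac1m\sum_{i=1}^m\phi_i(w),\qquad
\phi_i(w)=\frac1n\sum_{j=1}^n f(w,z_i^j),
\]
in few rounds of communication. \citet{SSZ14} introduced DANE for this task.
Their main result, Theorem~3 of that paper, concerns quadratic losses whose
Hessians have all eigenvalues in $[\lambda,L]$. It states that, with
probability at least $1-\delta$, DANE is $\epsilon$-suboptimal after
\begin{equation}\label{eq:target}
\Ocal\left(\max\left\{1,\ \frac{(L/\lambda)^2}{n}\log\frac{dm}{\delta}\right\}
\log\frac{L\norm{w^{(0)}-\werm}^2}{\epsilon}\right)
\end{equation}
iterations.\footnote{The maximum with $1$ is omitted in their statement. It is
what their proof gives, and Appendix~\ref{app:max} shows that it is needed.}
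Our aim is to prove this result with as little machinery as possible. The
existing routes to it have two stages: a contraction bound for local Hessians
$H_i$ that lie near their mean $H$, and a concentration bound showing that
they do.

\paragraph{Series Expansion} The original proof expands each
$(H_i+\mu I)^{-1}$, where $\mu$ is the regularizer of the method, in a Neumann
series about $(H+\mu I)^{-1}$. It checks convergence, cancels the linear terms
and sums the rest. It then bounds $\max_i\norm{H_i-H}$ by a union bound and
the matrix Hoeffding inequality of \citet{Tropp12}, which rests on Lieb's
concavity theorem.

\paragraph{Preconditioning} One can instead treat $H_1+\mu I$ as a
preconditioner for $H$ \citep{ZX15}. For a variant of DANE in which only one
machine solves its subproblem, \citet{YL20} improve the first factor of
\eqref{eq:target} to $1+(L/\lambda)\sqrt{\log(d/\delta)/n}$. They use the same
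concentration bound.

\paragraph{Proximal Arguments} \citet{FGW23} and \citet{JRS24} analyze DANE as
a proximal method, including for non-quadratic losses. The latter need only
the averaged similarity condition of \citet{KJ23}, which for quadratics reads
$\norm{\frac1m\sum_i(H_i-H)^2}\le\sigma^2$. The shortest contraction argument
we know is that of \citet[Theorem~6]{RSD24}. They show that a randomly chosen
local solution reduces the squared distance to $\werm$ by the factor
$(\mu^2+\sigma^2)/(\lambda+\mu)^2$ in expectation, and Jensen's inequality
carries this over to DANE. These contraction results take similarity as a
hypothesis, so a concentration bound must be added to reach
\eqref{eq:target}. There, Lieb's theorem can be traded for the
Golden--Thompson inequality \citep{AW02}, or for symmetrization and a matrix
Khintchine inequality \citep{Tropp16}.

\paragraph{Our Proof} We compare the machines \emph{with one another}, rather
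than with their mean, and this choice serves both stages. The error made by
averaging inverse Hessians is exactly an average of products, each containing
a difference $H_i-H_k$ twice. So there is nothing to expand and no smallness
condition to check. Each difference is in turn a sum of independent matrices
whose laws are already invariant under a change of sign, so its moments can be
bounded by counting pairings. The first stage is about as short as the
argument of \citet{RSD24}, and retains the $\Ocal(1/n)$ contraction of the
distance at $\mu=0$, where that argument gives $\Ocal(1/\sqrt n)$. The main
saving is in the second stage, which needs none of the inequalities named
above, no symmetrization and no union bound.

Both tools are classical. The identity combines the resolvent identity with
Korkine's proof of Chebyshev's sum inequality \citep[see][]{MPF93}. The count
is the usual one for Khintchine's inequality, and its use for traces goes back
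to \citet{TJ74}. What we add is that, in pairwise form, the theorem needs
nothing else.

\paragraph{Notation and Conventions} We write $\norm{\cdot}$ for the Euclidean
norm and its operator norm, and $\preccurlyeq$ for the semidefinite order.
Logarithms are natural, $\lambda,L>0$, and $0<\delta<1$. Sums over $i,k$ run
over all $m^2$ ordered pairs of machines.

\section{The DANE Iteration}

DANE has a step size $\eta>0$ and a regularizer $\mu\ge0$. In iteration $t$,
machine $i$ computes
\[
w_i^{(t)}=\arg\min_w\Big[\phi_i(w)
-\big(\nabla\phi_i(w^{(t-1)})-\eta\nabla\phi(w^{(t-1)})\big)^\top w
+\frac\mu2\norm{w-w^{(t-1)}}^2\Big],
\]
and the new iterate is $w^{(t)}=\frac1m\sum_i w_i^{(t)}$. For quadratic
$\phi_i$ with Hessians $H_i$ such that $H_i+\mu I\succ0$, put
\[
H=\frac1m\sum_i H_i,\qquad R_i=(H_i+\mu I)^{-1},\qquad P=\frac1m\sum_i R_i .
\]
Setting the gradient of the local problem to zero gives
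$w_i^{(t)}=w^{(t-1)}-\eta R_i\nabla\phi(w^{(t-1)})$. Since
$\nabla\phi(w)=H(w-\werm)$, averaging gives
\begin{equation}\label{eq:rec}
w^{(t)}-\werm=(I-\eta PH)(w^{(t-1)}-\werm),
\end{equation}
which is the recursion behind Theorem~2 of \citet{SSZ14}. As in their proof of
\eqref{eq:target}, we take $\eta=1$ from now on.

\section{Convergence for Quadratic Objectives}

The analysis uses a single measure of disagreement between the machines,
\[
V=\frac1{m^2}\sum_{i,k}\norm{H_i-H_k}^2 .
\]
Section~\ref{sec:fixed} shows that $V$ controls the recursion \eqref{eq:rec}.
Section~\ref{sec:random} bounds $V$ for random data and deduces
\eqref{eq:target}. Section~\ref{sec:weak} is a supplement, not needed for
\eqref{eq:target}.

\subsection{Fixed Hessians}\label{sec:fixed}

If all the Hessians were equal, $P$ would be the inverse of $H+\mu I$. The
first lemma says how nearly this holds in general.

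\begin{lemma}\label{lem:pair}
If $H_i+\mu I\succcurlyeq aI$ for all $i$, where $a>0$, then
$\norm{I-P(H+\mu I)}\le V/(2a^2)$.
\end{lemma}

Appendix~\ref{app:pair} gives the proof, which is a single chain of
equalities.

\subsection{Random Hessians}\label{sec:random}

Now let the $\phi_i$ be built from i.i.d.\ examples and a loss that is
quadratic in $w$, and set
\[
v=\frac{eL^2}{n}\left\lceil\log\frac d\delta\right\rceil .
\]

\begin{lemma}\label{lem:count}
If $0\preccurlyeq\nabla_w^2f(w,z)\preccurlyeq LI$ for all $z$, then $V\le v$
with probability at least $1-\delta$.
\end{lemma}

This is proved in Appendix~\ref{app:count}. Together, the two lemmas give the
main theorem.

\begin{theorem}\label{thm:main}
Suppose that $\lambda I\preccurlyeq\nabla_w^2f(w,z)\preccurlyeq LI$ for all
$z$, and run DANE with $\eta=1$ and any $\mu\ge\max\{0,v/\lambda-\lambda\}$.
With probability at least $1-\delta$, for every $w^{(0)}$ and every
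$\epsilon>0$, we have $\phi(w^{(t)})\le\phi(\werm)+\epsilon$ as soon as
\[
t\ \ge\ \Big(1+\frac\mu\lambda\Big)\log\frac{L\norm{w^{(0)}-\werm}^2}{2\epsilon}.
\]
For the smallest allowed $\mu$, the first factor equals
$\max\big\{1,\ e(L/\lambda)^2\lceil\log(d/\delta)\rceil/n\big\}$.
\end{theorem}

The deduction is in Appendix~\ref{app:main}. The smallest $\mu$ thus gives
\eqref{eq:target} with no dependence on $m$.

The theorem also covers the regularizer used by \citet{SSZ14}, which is
$\mu=\max\{0,8\beta^2/\lambda-\lambda\}$ with
$\beta^2=32L^2\log(dm/\delta)/n$. Indeed, for $m\ge2$ we have
$\lceil\log(d/\delta)\rceil\le\log(dm/\delta)/\log2$, and hence
$v\le\beta^2/8$. (For $m=1$ we have $V=0$, and the theorem holds with $v=0$.)
The first factor is then
$\max\{1,\,256(L/\lambda)^2\log(dm/\delta)/n\}$, which is \eqref{eq:target}
with the same constant $256$ as in their proof.

\subsection{Losses That Are Only Convex}\label{sec:weak}

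A footnote of \citet{SSZ14} observes that strong convexity is needed only for
$\phi$, and not for each loss. The same two lemmas handle this case, at the
price of working in the norm defined by $H$.

\begin{theorem}\label{thm:weak}
Suppose that $0\preccurlyeq\nabla_w^2f(w,z)\preccurlyeq LI$ for all $z$, and
run DANE with $\eta=1$ and $\mu=\sqrt v$. With probability at least
$1-\delta$, the following holds: if $H\succcurlyeq\lambda I$, then for all
$w^{(0)}$ and $t$,
\[
\phi(w^{(t)})-\phi(\werm)\le
\exp\Big(-\frac{t}{1+\sqrt v/\lambda}\Big)\big(\phi(w^{(0)})-\phi(\werm)\big).
\]
\end{theorem}

See Appendix~\ref{app:weak} for the proof, which ends with the spectral
comparison of \citet{ZX15} and \citet{YL20}. The number of iterations is now
linear in $L/\lambda$, matching the improvement over \eqref{eq:target} found
by \citet{YL20} and \citet{JRS24}.

\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{AW02}
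R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Transactions on Information Theory}, 48:569--579, 2002.

\bibitem[Fan et~al.(2023)]{FGW23}
J.~Fan, Y.~Guo, and K.~Wang.
Communication-efficient accurate statistical estimation.
\emph{Journal of the American Statistical Association}, 118, 2023.
arXiv:1906.04870.

\bibitem[Jiang et~al.(2024)]{JRS24}
X.~Jiang, A.~Rodomanov, and S.~U. Stich.
Federated optimization with doubly regularized drift correction.
In \emph{ICML}, 2024. arXiv:2404.08447.

\bibitem[Khaled and Jin(2023)]{KJ23}
A.~Khaled and C.~Jin.
Faster federated optimization under second-order similarity.
In \emph{ICLR}, 2023. arXiv:2209.02257.

\bibitem[Mitrinovi\'c et~al.(1993)]{MPF93}
D.~S. Mitrinovi\'c, J.~E. Pe\v{c}ari\'c, and A.~M. Fink.
\emph{Classical and New Inequalities in Analysis}. Kluwer, 1993.

\bibitem[Richt\'arik et~al.(2024)]{RSD24}
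P.~Richt\'arik, A.~Sadiev, and Y.~Demidovich.
A unified theory of stochastic proximal point methods without smoothness.
arXiv:2405.15941, 2024.

\bibitem[Shamir et~al.(2014)]{SSZ14}
O.~Shamir, N.~Srebro, and T.~Zhang.
Communication efficient distributed optimization using an approximate
Newton-type method. In \emph{ICML}, 2014. arXiv:1312.7853.

\bibitem[Tomczak-Jaegermann(1974)]{TJ74}
N.~Tomczak-Jaegermann.
The moduli of smoothness and convexity and the Rademacher averages of trace
classes $S_p$ ($1\le p<\infty$). \emph{Studia Mathematica}, 50:163--182, 1974.

\bibitem[Tropp(2012)]{Tropp12}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Tropp(2016)]{Tropp16}
J.~A. Tropp.
The expected norm of a sum of independent random matrices: An elementary
approach. In \emph{High Dimensional Probability VII}, 2016. arXiv:1506.04711.

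\bibitem[Yuan and Li(2020)]{YL20}
X.-T. Yuan and P.~Li.
On convergence of distributed approximate Newton methods: Globalization,
sharper bounds and beyond. \emph{Journal of Machine Learning Research}, 21,
2020. arXiv:1908.02246.

\bibitem[Zhang and Xiao(2015)]{ZX15}
Y.~Zhang and L.~Xiao.
DiSCO: Distributed optimization for self-concordant empirical loss.
In \emph{ICML}, 2015.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

Let $D_{ik}=H_i-H_k$. Then
\[
I-P(H+\mu I)
=\frac1{m^2}\sum_{i,k}R_iD_{ik}
=\frac1{2m^2}\sum_{i,k}(R_i-R_k)D_{ik}
=-\frac1{2m^2}\sum_{i,k}R_iD_{ik}R_kD_{ik}.
\]
The first equality averages $I-R_i(H_k+\mu I)=R_iD_{ik}$ over $i$ and $k$. The
second uses $D_{ki}=-D_{ik}$, and the third uses $R_i-R_k=-R_iD_{ik}R_k$. Now
take norms and use $\norm{R_i}\le1/a$. \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $p=\lceil\log(d/\delta)\rceil\ge1$ and fix $i\ne k$. We have
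$H_i-H_k=\frac1n\sum_{j=1}^nY_j$, where
$Y_j=\nabla_w^2f(w,z_i^j)-\nabla_w^2f(w,z_k^j)$. The $Y_j$ are independent,
they satisfy $-LI\preccurlyeq Y_j\preccurlyeq LI$, and $-Y_j$ has the same law
as $Y_j$. Since $H_i-H_k$ is a symmetric matrix,
\[
\E\norm{H_i-H_k}^{2p}\le\E\tr\big[(H_i-H_k)^{2p}\big]
=\frac1{n^{2p}}\sum_{j_1,\ldots,j_{2p}=1}^n\E\tr(Y_{j_1}\cdots Y_{j_{2p}}).
\]
Each term of the sum is at most $dL^{2p}$. A term in which some index $j$
occurs an odd number of times is zero, as one sees by replacing $Y_j$ with
$-Y_j$. Every other term arises by splitting the $2p$ positions into pairs and
giving each pair an index. There are at most
$1\cdot3\cdots(2p-1)\cdot n^p\le(pn)^p$ such terms, by the AM--GM inequality.
Hence
\[
\E\norm{H_i-H_k}^{2p}\le d\,(pL^2/n)^p=de^{-p}v^p\le\delta v^p,
\]
and this bound is trivial for $i=k$. Convexity of $x\mapsto x^p$ on
$[0,\infty)$ gives $\E V^p\le\delta v^p$, so $\Pr(V>v)\le\delta$ by Markov's
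inequality. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $a=\lambda+\mu$, so that $H_i+\mu I\succcurlyeq aI$, $\norm P\le1/a$ and
$v\le\lambda a$. By Lemma~\ref{lem:count}, the event $V\le v$ has probability
at least $1-\delta$. On this event, Lemma~\ref{lem:pair} gives
\[
\norm{I-PH}\le\frac\mu a+\frac v{2a^2}\le1-\frac\lambda{2a}.
\]
By \eqref{eq:rec} and $H\preccurlyeq LI$,
\[
\phi(w^{(t)})-\phi(\werm)\le\frac L2\norm{w^{(t)}-\werm}^2
\le\frac L2\,e^{-t\lambda/a}\norm{w^{(0)}-\werm}^2,
\]
which is at most $\epsilon$ for the stated $t$. \qed

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Let $A=H+\mu I$, and work again on the event $V\le v$. Lemma~\ref{lem:pair}
with $a=\mu$ gives $\norm{I-PA}\le\frac12$. The symmetric matrix
$A^{1/2}PA^{1/2}$ is similar to $PA$, so its eigenvalues lie in
$[\frac12,\frac32]$. That is,
$\frac12A^{-1}\preccurlyeq P\preccurlyeq\frac32A^{-1}$. The eigenvalues of
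$H^{1/2}A^{-1}H^{1/2}$ lie in $[\frac\lambda{\lambda+\mu},1]$, and so
$M=I-H^{1/2}PH^{1/2}$ satisfies
\[
-\tfrac12I\preccurlyeq M\preccurlyeq qI,\qquad\text{where}\quad
q=1-\frac\lambda{2(\lambda+\mu)}\ge\frac12 .
\]
Thus $\norm M\le q$. By \eqref{eq:rec}, the vectors
$x_t=H^{1/2}(w^{(t)}-\werm)$ obey $x_t=Mx_{t-1}$. The claim follows from
$\phi(w^{(t)})-\phi(\werm)=\frac12\norm{x_t}^2$ and
$q^2\le e^{-\lambda/(\lambda+\mu)}$. \qed

\section{The Maximum in \eqref{eq:target} Is Needed}\label{app:max}

Fix $\delta$, and take $d=1$, $m=2$, $w^{(0)}=1$ and $f(w,z)=zw^2/2$, with $z$
uniform on $[1,2]$. Then $\werm=0$, and for large $n$ the parameters of
\citet{SSZ14} are $\eta=1$ and $\mu=0$. By \eqref{eq:rec}, each iteration
multiplies $w$ by $-(H_1-H_2)^2/(4H_1H_2)$. By the central limit theorem, this
factor has absolute value at least $n^{-2}$ with probability tending to $1$.
In that case $\phi(w^{(t)})-\phi(\werm)\ge\frac12n^{-4t}$ for all $t$.
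Accuracy $\epsilon=e^{-n}$ therefore takes $\Omega(n/\log n)$ iterations,
whereas \eqref{eq:target} without the maximum would be $\Ocal(1)$.

\end{document}
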